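\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\relo}{$ReLo$}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Seq}{\mathit{Seq}}
\newcommand{\Ring}{\mathit{Ring}}
\newcommand{\code}{\mathit{code}}
\newcommand{\Alt}{\mathfrak{A}_5}
\newcommand{\aeq}{\mathsf{eq}}
\newcommand{\aneq}{\mathsf{neq}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}[1]{\textup{\textbf{(#1)}}}

\title{Universal Sets of Reo Channels:\\
Five Conditions without Livelock, Undecidability in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reo builds coordination protocols by gluing channels, and it lets users define channels of their own. The dynamic logic \relo\ fixes a canonical set of connectors in which only the FIFO has memory. This work asks which finite-state channels can take the place of the FIFO. Under the constraint automata semantics with data $\{0,1\}$, we call a set of channels universal if, together with the stateless canonical connectors, it builds every finite-state connector up to trace equivalence.
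When circuits may not take silent steps, universality is characterised by five conditions, as in Post's criterion for Boolean gates. When they may take silent steps but may not livelock, it is characterised by another list of five. Both lists can be checked in polynomial time on deterministic channels.
When silent steps are unrestricted, universality is undecidable, already for one deterministic, strongly connected channel with two ends and a fixed initial state. Three conditions decide it if the channels are deterministic and may be started in any state.
Finally, there is a single channel over whose circuits the dynamic logic of visible actions has no sound and complete recursive axiomatization.
\end{abstract}

\section{Introduction}

Component-based development separates the computation done by components from the protocol that coordinates them. In Reo~\cite{Arbab2004} this protocol is a circuit assembled from a few types of channels. The set of types is deliberately left open: a platform or a designer may supply any channel with a well-defined behaviour.

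Reasoning about Reo is usually done over a canonical set. The dynamic logic \relo\ of Grilo and Lopes~\cite{ReLo} has one kind of atomic program for each of nine connectors over the data values $\{0,1\}$. Eight of them are stateless, and all memory is kept in the ninth, the one-place FIFO. Such a choice loses no expressive power, because every finite constraint automaton can be turned into a circuit of standard channels~\cite{Arbab2005,Baier2014}. It does leave two questions. Which other channels could play the role of the FIFO? And does a dynamic logic of circuits remain axiomatizable when the FIFO is replaced?

This work answers both questions for the constraint automata semantics~\cite{Baier2006}. A set $\Gamma$ of finite-state channels is \emph{universal} if every finite-state connector has the same finite traces as some circuit made of channels from $\Gamma$ and stateless canonical connectors. The answer depends on which \emph{silent} steps, those that no visible port takes part in, a circuit is allowed to make. We introduce eight elementary conditions on the deterministic automaton of a channel (Definition~\ref{def:conditions}), and say that $\Gamma$ violates a condition if one of its members does.

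\begin{itemize}[noitemsep]
\item Without silent steps, $\Gamma$ is universal iff it violates each of \cond{Twice}, \cond{Second}, \cond{Early}, \cond{Repeat} and \cond{Peek} (Theorem~\ref{thm:lockstep}).
\item With silent steps but no livelock, $\Gamma$ is universal iff it violates each of \cond{Forever}, \cond{Early}, \cond{Repeat}, \cond{Drop} and \cond{Swap} (Theorem~\ref{thm:livelock}). If the channels are deterministic and may be started in any state, the last three conditions decide universality, with or without livelock (Theorem~\ref{thm:free}).
\item With unrestricted silent steps and fixed initial states, universality is undecidable, even for one deterministic, strongly connected, two-ended channel. This holds for every equivalence between branching bisimilarity and trace equivalence (Theorem~\ref{thm:undecidable}).
\item For one fixed channel, the formulae of propositional dynamic logic over visible actions that hold in all circuits are not recursively enumerable (Theorem~\ref{thm:logic}).
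\end{itemize}

The common difficulty is that a circuit has no clock until it has built one. A channel may contain a perfect buffer that is reached only by a particular sequence of actions, and stateless glue cannot enforce a sequence. The criteria show how the channels themselves can be made to enforce it. In the undecidability proof the buffer is present, but a circuit can force some copy of the channel into it exactly when a given word is trivial in a finitely presented group.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} recalls Reo and puts circuits in a normal form. Section~\ref{sec:primer} contains the definitions and the proofs. Section~\ref{sec:conclusions} discusses what remains open.

\section{Related Work}\label{sec:related}

Several works show that one particular set of primitives is universal. Arbab et al.~\cite{Arbab2005} and Baier et al.~\cite{Baier2014} synthesise Reo circuits from automata, Koehler and Clarke~\cite{Koehler2009} decompose port automata into a few basic ones, and Parrow~\cite{Parrow1990} gives a small basis for static networks of processes. Bruni et al.~\cite{Bruni2006} treat the stateless case. Our Lemmas~\ref{lem:network} and~\ref{lem:seq} are versions of these constructions and are included to keep the text self-contained. We know of no earlier criterion, or undecidability result, for universality of an arbitrary set of Reo channels.

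The model for such a criterion is Post's~\cite{Post1941}: a set of Boolean gates is complete iff it lies in none of five classes. For deterministic clocked automata with inputs and outputs, Kratko~\cite{Kratko1964} proved that completeness is undecidable. It becomes decidable once all Boolean gates are available, by the criterion of Letichevsky~\cite{Letichevsky1961} when states are observable and by the algorithm of Babin~\cite{Babin2003} in general. In our setting all stateless glue is available too, and the problem is nevertheless undecidable. Reo channels share no clock, and they act on their neighbours by refusing actions. Lustig and Vardi~\cite{Lustig2009} prove that data-flow synthesis from a library of transducers is undecidable, in a setting where the library does not come with arbitrary glue.

Cano G\'omez and Pin~\cite{CanoPin2004} show that there is a largest positive variety of languages not containing $(ab)^*$, and that it is decidable. This is the closest result in language theory, since $(ab)^*$ describes the FIFO. Positive varieties are closed under quotients and arbitrary inverse morphisms, so there an automaton can be initialised at will and driven through a whole word in one step. A circuit is given neither operation. Hendrickson~\cite{Hendrickson} uses closure properties of trace sets as obstructions to simulation between motion-planning gadgets, and our conditions are obstructions in the same spirit.

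The undecidability proof uses three classical tools of group theory: Mihailova's fibre product~\cite{Mihailova1958}, Stallings' folding~\cite{Stallings1983}, and Hall's lemma on generating powers of a simple group~\cite{Hall1936}. Yin~\cite{Yin2026} reduces the Thue word problem to the existence of local decision maps for decentralised observers; the colourings of Section~\ref{sec:undecidable} play a similar role.

\section{Background}\label{sec:background}

\subsection{The Reo Modelling Language}

We use the constraint automata semantics of Reo~\cite{Baier2006}, in the form given in~\cite{Dokter2015}. The connectors and the data domain are those of \relo, but we do not use its channel-by-channel firing function.

\begin{definition}[Connector]
A \emph{connector} $P$ has finitely many ports, each a source end or a sink end. An \emph{action} assigns a value in $\{0,1\}$ to each port in some non-empty set of ports. The behaviour of $P$ is a finite automaton over actions, with one initial state from which all states are reachable. The set $\Tr(P)$ of \emph{traces} consists of the labels of finite paths from the initial state. A connector may always idle.
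\end{definition}

A \emph{channel} is a connector used as a primitive. Channels in Reo have two ends; our criteria hold for any number of ends. In a deterministic automaton, a state $p$ \emph{enables} a word $u$ if $u$ labels a path from $p$, whose end is written $p\cdot u$. Otherwise $p$ \emph{refuses} $u$. A \emph{cycle at} $p$ is a non-empty word $z$ with $p\cdot z=p$.

The stateless canonical connectors are Sync, LossySync, SyncDrain, AsyncDrain, Filter, Transform, Merger and Replicator. The two ends of a SyncDrain fire together, and those of an AsyncDrain never do. A Filter passes a value if it satisfies a predicate and discards it otherwise, and a Transform passes the image of a value under a function. A Merger passes a value from exactly one of its inputs, and a Replicator passes its input to both outputs.

A \emph{circuit over} $\Gamma$ consists of finitely many stateless canonical connectors and copies of channels from $\Gamma$, with some sink ends glued to source ends. Some of the remaining ends are declared visible, and all other ports are hidden. A step assigns values to some ports in such a way that every primitive performs an action or idles. A step that involves neither a visible port nor a channel from $\Gamma$ is regarded as idling.

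\subsection{Circuits as Networks}

All that the stateless part of a circuit does is to list the actions that may happen together. This gives the synchronisation vectors of Arnold and Nivat~\cite{Arnold1994}, which also underlie the interaction models of BIP~\cite{Dokter2015}.

\begin{definition}[Network]
A \emph{network} $C$ over $\Gamma$ consists of the following:
\begin{itemize}[noitemsep]
\item a finite set of \emph{firings};
\item finitely many \emph{copies} $(P,g)$, where $P\in\Gamma$ and $g$ sends each firing to an action of $P$ or to the empty word $\eps$;
\item a map $h$ that sends each firing to an action on the visible ports or to $\eps$.
\end{itemize}
No firing is sent to $\eps$ by all these maps. We say that the copy \emph{reads} $g(c)$ on $c$, and that $c$ \emph{shows} $h(c)$. The firing $c$ is \emph{silent} if $h(c)=\eps$. The maps extend to words. A word $u$ of firings is a \emph{run} if $g(u)\in\Tr(P)$ for every copy, and $\Tr(C)=\{h(u)\mid u\text{ a run}\}$. An infinite word is a run if all its prefixes are.
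\end{definition}

When we describe a copy, it reads $\eps$ on every firing that is not mentioned. A \emph{configuration} is a tuple of states of the copies. The reachable configurations form the \emph{configuration automaton} of $C$, whose letters are the firings.

\begin{lemma}[Normal form]\label{lem:network}
Circuits over $\Gamma$ and networks over $\Gamma$ define the same transition systems with visible and silent steps.
\end{lemma}
\begin{proof}
Given a circuit, take as firings the non-empty assignments to the visible ports and the ports of the $\Gamma$-channels that the stateless part allows.

Given a network, take for each firing $c$ a hidden source end $X_c$, on which data may arrive freely. Replicate it as needed, and join any two such ends by an AsyncDrain. For each value $d$ and each port $p$ that is visible or belongs to a copy, merge into a port $Y_{p,d}$ those $X_c$ for which $c$ assigns $d$ to $p$. If there are none, let $Y_{p,d}$ be a port that is also replicated to both ends of an AsyncDrain, so that it never fires. If the glue has to write to $p$, pass each $Y_{p,d}$ through the Transform with constant value $d$ and merge the results into $p$. If it has to read from $p$, replicate $p$ into two Filters, one for each value $d$, and tie each output to $Y_{p,d}$ by a SyncDrain. In every step at most one $X_c$ fires, and $p$ carries $d$ iff $Y_{p,d}$ fires. Hence the non-idle steps are exactly the firings.
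\end{proof}

From now on we work with networks.

\section{A Universality Primer}\label{sec:primer}

\begin{definition}[Universality]
A network is \emph{lock-step} if it has no silent firing. It is \emph{livelock-free} if every infinite run has infinitely many firings that are not silent. A set $\Gamma$ is \emph{universal} if every connector has the same traces as some network over $\Gamma$. It is \emph{lock-step universal}, or \emph{livelock-free universal}, if the network can always be chosen of that kind.
\end{definition}

The running example of~\cite{ReLo} is the Sequencer, which lets its ports fire in cyclic order. Let $\Seq$ be the Sequencer with two actions $a$ and $b$. It has two states, \emph{empty} and \emph{full}, and its traces are the prefixes of $abab\cdots$. It is also the FIFO used with a single data value.

\begin{lemma}[The Sequencer suffices]\label{lem:seq}
A set $\Gamma$ is universal iff some network over $\Gamma$ has the traces of $\Seq$. The same holds for lock-step and for livelock-free networks, and with strong or branching bisimilarity in place of trace equivalence.
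\end{lemma}
\begin{proof}
Let $P$ be a connector. By recording the parity of the number of steps we may assume, up to strong bisimilarity, that $P$ has no self-loop. Take one copy of $\Seq$ for each state of $P$. The initial state is left by $a$ and entered by $b$, and every other state is entered by $a$ and left by $b$. For each transition $q\xrightarrow{x}q'$ take a firing that shows $x$, leaves $q$ and enters $q'$. Exactly one state is occupied at any time, so this lock-step network is isomorphic to $P$.

Now substitute the given network for each copy of $\Seq$. An outer firing is combined in all possible ways with inner firings that show the actions it needs, and the inner silent firings occur on their own. The three equivalences are congruences for synchronised products and hiding (see~\cite{vGW1996} for branching bisimilarity). The only silent firings are the inner ones, so the result is lock-step, or livelock-free, if the inner network is.
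\end{proof}

The runs of a network depend only on the traces of its channels, so determinising the channels affects none of the three notions of universality. Until the end of Section~\ref{sec:livelock}, all channels are deterministic.

\begin{definition}[The eight conditions]\label{def:conditions}
We consider the following conditions on a deterministic automaton with trace set $\Tr$. Each is required for all letters $x,y$, words $v$ and states $p$.
\begin{itemize}[noitemsep,leftmargin=7em]
\item[\cond{Twice}] If $x\in\Tr$, then $xx\in\Tr$.
\item[\cond{Forever}] If $x\in\Tr$, then $x^n\in\Tr$ for all $n$.
\item[\cond{Second}] If $xy\in\Tr$, then $y\in\Tr$.
\item[\cond{Early}] If $y$ occurs in a cycle, then $y\in\Tr$.
\item[\cond{Repeat}] If $vx$ is a cycle at $p$, then $p$ enables $x$.
\item[\cond{Peek}] If $xyv$ is a cycle at $p$, then $p$ enables $y$.
\item[\cond{Drop}] If $xv$ is a cycle at $p$, then $p$ enables $v$.
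\item[\cond{Swap}] If $xyv$ is a cycle at $p$, then $p$ enables $yxv$.
\end{itemize}
A set of channels \emph{violates} a condition if at least one member does. Different conditions may be violated by different members.
\end{definition}

Each condition can be checked in polynomial time, since a path is part of a cycle iff it stays in one strongly connected component. For \cond{Drop}, take each transition $p\xrightarrow{x}q$ inside a component and search the square of the automaton for a word that labels a path from $q$ inside the component but is refused by $p$. \cond{Swap} is similar, and the others are immediate.

\begin{example}
The FIFO violates all eight conditions. The two-place buffer satisfies \cond{Twice} and violates the other seven. By the theorems below it can replace the FIFO, but only with the help of silent steps. A shared variable, whose reads and writes are separate actions, satisfies \cond{Repeat}, and so no number of such variables can replace the FIFO.
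\end{example}

\begin{lemma}[Inheritance]\label{lem:inherit}
If all channels of a network satisfy one of the eight conditions, then so does its configuration automaton.
\end{lemma}
\begin{proof}
Take an instance of the premise in the configuration automaton and apply the map $g$ of a copy. If $g$ erases neither of the displayed letters $x,y$, we get an instance of the premise in the channel, and the condition applies. If $g$ erases one of them, the image of the word in the conclusion is a prefix of the image of the word in the premise (for \cond{Early} it is empty). In both cases the copy enables the required word.
\end{proof}

\begin{lemma}[Obstructions]\label{lem:obstruct}
Let $C$ be a network over $\Gamma$ with the traces of $\Seq$. Then $\Gamma$ violates \cond{Early}, \cond{Repeat}, \cond{Drop} and \cond{Swap}. If $C$ is livelock-free, $\Gamma$ also violates \cond{Forever}. If $C$ is lock-step, $\Gamma$ also violates \cond{Twice}, \cond{Second} and \cond{Peek}.
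\end{lemma}
\begin{proof}
By Lemma~\ref{lem:inherit} it suffices to refute each condition in the configuration automaton. As $C$ has arbitrarily long traces, some cycle shows a non-empty word. The cycle can be repeated, so it shows both $a$ and $b$.

Under \cond{Early}, a firing of this cycle would make $b$ a trace. Under \cond{Repeat}, rotate the cycle to end with a firing that shows $a$; then some trace contains $aa$. Under \cond{Drop}, rotate it to begin with such a firing; then either $a$ or $b$ can be the next visible action from the same configuration. In a lock-step network \cond{Peek} has the same effect, while \cond{Twice} makes $aa$ a trace and \cond{Second} makes $b$ a trace. Under \cond{Forever}, the first firing of a run can be repeated for ever, which gives a livelock or the trace $aa$.

Finally assume \cond{Swap}. Call a strongly connected component \emph{active} if one of its internal transitions shows $a$. Choose an active component $Z$ from which no other active component is reachable. We claim that if $xyv$ labels a path inside $Z$ from $p$, then so does $yxv$. Extend the path to a cycle $z=xyvv'$ at $p$ that shows $a$. Applying \cond{Swap} to $z^{n+1}$ shows that $p$ enables $yxvv'z^n$ for every $n$. This infinite path shows $a$ infinitely often, so it ends in an active component, which must be $Z$. It starts in $Z$ too, so it never leaves $Z$, and the claim follows. Hence the label of a path inside $Z$ can be permuted arbitrarily. Take a path with two firings that show $a$ and make them adjacent. Then some trace contains $aa$.
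\end{proof}

\subsection{Lock-step Universality}

To build the Sequencer we fix the run that we want and then add every copy that allows it.

\begin{theorem}[Lock-step criterion]\label{thm:lockstep}
A set $\Gamma$ of deterministic channels is lock-step universal iff it violates each of \cond{Twice}, \cond{Second}, \cond{Early}, \cond{Repeat} and \cond{Peek}. In that case every connector is even strongly bisimilar to a lock-step network over $\Gamma$.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:obstruct}. For sufficiency, choose a channel violating each condition. Each of the last three violations gives a state $p$ and a cycle $z$ at $p$ with one \emph{marked} position:
\begin{itemize}[noitemsep]
\item for \cond{Early}, the marked letter is refused by the initial state;
\item for \cond{Repeat}, it is the last letter of $z$ and is refused by $p$;
\item for \cond{Peek}, it is the second letter of $z$ and is refused by $p$.
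\end{itemize}
In each case fix an \emph{access word} leading from the initial state to $p$. Let $\ell\geq2$ bound the lengths of these cycles and access words, and let $N=4\ell$.

The firings are $c_1,\dots,c_N,d_1,\dots,d_N$. Those with an odd index show $a$ and the others show $b$. Let
\[ W=c_1\cdots c_N\,(d_1\cdots d_N)^\omega , \]
and let $W_t$ be its letter at time $t\geq1$. The network contains every copy $(P,g)$ such that $P$ is one of the five channels and all prefixes of $g(W)$ are traces of $P$. There are finitely many, and $W$ is a run. We show that after the first $s\geq 0$ letters of $W$, every firing $f\neq W_{s+1}$ is refused by some copy.

Let $f=c_j$. If $j\leq s$, use the copy that reads $x$ on $c_j$, where $x$ violates \cond{Twice}. Otherwise $j\geq s+2$. Then use the copy that reads $x$ on $c_{j-1}$ and $y$ on $c_j$, where $xy$ violates \cond{Second}.

Let $f=d_j$. From any of the three marked cycles $z$ we obtain a copy as follows. For each integer $t\equiv j\pmod N$, write $z$ on a block of consecutive times with the marked letter at $t$. Keep the blocks that contain a time greater than $N$; they all begin after time $3\ell$. Write the access word in one of the windows $(0,\ell]$ and $(\ell,2\ell]$, and write $\eps$ at all other times. The labelling of the times after $N$ has period $N$, so it defines a map $g$ on firings. This is a copy of the network, and $g(d_j)$ is the marked letter.

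If $s\leq\ell$, take the cycle for \cond{Early} and the second window. The copy is still in its initial state and refuses $d_j$.

If $s>\ell$, take the first window. After $s$ firings the copy is in state $p$, unless one block contains both times $s$ and $s+1$. Let $t$ be the least time after $s$ with $W_t=d_j$, so $t\geq s+2$.
\begin{itemize}[noitemsep]
\item If $t-s\geq\ell$, take the cycle for \cond{Repeat}. Its blocks end at the occurrences of $d_j$. A block that reaches time $s+1$ thus ends at $t$ or later, and begins at $t-\ell+1\geq s+1$ or later.
\item If $t-s<\ell$, take the cycle for \cond{Peek}. The block marked at $t$ begins at $t-1\geq s+1$, and the earlier blocks end before $t-N+\ell<s$.
\end{itemize}
In both cases the copy is in state $p$ and refuses $d_j$.

The runs are therefore exactly the prefixes of $W$. The configuration automaton is deterministic, so the network is strongly bisimilar to $\Seq$, and Lemma~\ref{lem:seq} applies.
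\end{proof}

\subsection{Livelock-free Universality}\label{sec:livelock}

With silent steps a wrong firing need not be refused at once. It is enough that every deviation is stopped before it becomes visible. We first allow a channel to be started in any of its states, as a modality $\langle t,\pi\rangle$ of \relo\ starts a circuit with any data $t$. Let $\Gamma^\circ$ be the set of channels obtained from those in $\Gamma$ by changing the initial state.

\begin{definition}[Ring]
Let $\Delta$ be a finite set of channels. The network $\Ring(\Delta,M)$ over $\Delta^\circ$ has firings $d_1,\dots,d_{2M}$. The firing $d_M$ shows $a$, the firing $d_{2M}$ shows $b$, and the others are silent. For each $P\in\Delta$, state $p$ and map $g$ such that $g(d_1\cdots d_{2M})$ is a cycle at $p$, it has a copy $(P,g)$ started in $p$.
\end{definition}

\begin{lemma}[Ring Lemma]\label{lem:ring}
If $\Delta$ violates \cond{Repeat}, \cond{Drop} and \cond{Swap}, then for all large enough $M$ the network $\Ring(\Delta,M)$ is livelock-free and has the traces of $\Seq$.
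\end{lemma}
\begin{proof}
Choose, in channels of $\Delta$,
\begin{itemize}[noitemsep]
\item a cycle $v_1x_1$ at a state $p_1$ that refuses $x_1$;
\item a cycle $x_2v_2$ at a state $p_2$ that refuses $v_2$;
\item a cycle $x_3y_3v_3$ at a state $p_3$ that refuses $y_3x_3v_3$.
\end{itemize}
Put $r=|v_1|\geq1$, $\ell=\max(|v_2|,|v_3|)\geq1$ and $K=2\ell r$, and let $M\geq K+2r$. Writing a cycle letter by letter on any firings with increasing indices gives a copy of the ring. Let $u$ be a run of length at most $K$. We prove three claims.

(i) \emph{When $d_j$ first occurs in $u$, fewer than $r$ of $d_1,\dots,d_{j-1}$ have not yet occurred.} Otherwise write $v_1$ on $r$ missing firings and $x_1$ on $d_j$. This copy is still in $p_1$ and refuses $d_j$.

(ii) \emph{All indices in $u$ are less than $K+r$, and no firing occurs twice.} By (i), a firing that first occurs at time $t$ has index at most $t+r-1$. In particular the last $r$ firings of the ring do not occur in $u$. Given $d_j$ in $u$, write $x_1$ on $d_j$ and $v_1$ on these last $r$ firings. This copy starts in $p_1\cdot v_1$, moves to $p_1$ at the first $d_j$, and refuses a second one.

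(iii) \emph{If $u$ does not begin with $d_1$, then $|u|<K$.} Suppose $|u|=K$. Call a letter of $u$ a \emph{record} if its index exceeds all earlier ones. By (i), the first record has index at most $r$, and each later record raises the index by at most $r$. By (ii), the largest index is at least $K$. So there are at least $2\ell$ records $e_1,e_2,\dots$. Their indices increase and are greater than $1$, and $e_1$ is the first letter of $u$.

If $d_1$ does not occur before $e_\ell$, write $x_2$ on $d_1$ and $v_2$ on $e_1,\dots,e_{|v_2|}$. This copy starts in $p_2$ and has to read $v_2$, a contradiction. If $d_1$ occurs before $e_\ell$, write $x_3$ on $d_1$, $y_3$ on $e_1$, and $v_3$ on $e_{\ell+1},\dots,e_{\ell+|v_3|}$. This copy starts in $p_3$ and has to read $y_3x_3v_3$, again a contradiction.

The word $W=(d_1\cdots d_{2M})^\omega$ is a run, and it shows all traces of $\Seq$. A rotation of a cycle is a cycle, so after any prefix of $W$ the same copies are available with the indices shifted cyclically. The three claims therefore hold after any such prefix. Hence every finite run is a prefix of $W$ followed by fewer than $K$ distinct firings, all among the next $K+r-1<M$ letters of $W$. These letters include at most one visible firing, the one that is due next. So the traces are those of $\Seq$, and $W$ is the only infinite run.
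\end{proof}

\begin{theorem}[Criterion for free initial states]\label{thm:free}
Let $\Gamma$ be a set of deterministic channels. Then $\Gamma^\circ$ is universal iff it is livelock-free universal iff $\Gamma$ violates each of \cond{Repeat}, \cond{Drop} and \cond{Swap}.
\end{theorem}
\begin{proof}
These conditions do not mention the initial state, so $\Gamma$ and $\Gamma^\circ$ violate the same ones. Apply Lemmas~\ref{lem:seq}, \ref{lem:obstruct} and~\ref{lem:ring}.
\end{proof}

It remains to bring the copies of the ring from their true initial states to the states we want. We may have no channel that forces an action to occur exactly once, but a counting argument provides a substitute.

\begin{lemma}[Barrier Lemma]\label{lem:barrier}
Let $\Gamma$ violate \cond{Forever} and \cond{Early}. For every $m$ there is a network over $\Gamma$ whose firings are silent and are divided into non-empty layers $L_1,\dots,L_m$, such that:
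\begin{enumerate}[noitemsep]
\item runs have bounded length, and some run performs every firing once, layer by layer;
\item when a firing of $L_{i+1}$ first occurs in a run, every firing of $L_i$ has occurred exactly once and can never occur again.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $P$, $x$ and $k\geq1$ with $x^k\in\Tr(P)$ and $x^{k+1}\notin\Tr(P)$. Choose $P'$ and $y$ violating \cond{Early}, and let $u$ be a shortest word with $uy\in\Tr(P')$. Then $n=|u|\geq1$. Each layer is an ordered set of $k+n$ firings. For each $k$-element subset of a layer, add a copy of $P$ that reads $x$ on every member. For each $n$-element subset of $L_i$ and each $f\in L_{i+1}$, add a copy of $P'$ that reads the letters of $u$ on the subset, in order, and $y$ on $f$. Performing all firings once and in order is a run, and no firing can occur more than $k$ times. This proves~1.

When a firing of $L_{i+1}$ first occurs, let $t_1\geq\dots\geq t_{k+n}$ be the numbers of occurrences of the firings in $L_i$. The copies of $P$ give $t_1+\dots+t_k\leq k$. The copies of $P'$ and the minimality of $u$ give $t_{k+1}+\dots+t_{k+n}\geq n$. Hence $1\leq t_{k+1}\leq t_k\leq1$, and the two inequalities now force every $t_j$ to be $1$. Each copy of $P$ on $L_i$ has read $x^k$, so no firing of $L_i$ can occur again.
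\end{proof}

\begin{theorem}[Livelock-free criterion]\label{thm:livelock}
A set $\Gamma$ of deterministic channels is livelock-free universal iff it violates each of \cond{Forever}, \cond{Early}, \cond{Repeat}, \cond{Drop} and \cond{Swap}.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:obstruct}. For sufficiency, let $\Delta\subseteq\Gamma$ be a finite set violating the five conditions, and let $P'\in\Delta$ and $y$ violate \cond{Early}. Take $M$ as in Lemma~\ref{lem:ring} and at least the length of a cycle containing $y$. This cycle can be written around the ring with $y$ at any position. So for every $j$, some copy of $P'$ in the ring reads $y$ on $d_j$.

For each copy in the ring fix an access word from the true initial state of its channel to its starting state, and let $m\geq1$ bound their lengths. Take the network of Lemma~\ref{lem:barrier} with $2m$ layers, and pick one representative firing in each layer. Add the firings $d_j$ and two sets of the ring's copies, all started in their true initial states. A copy in the first set reads its access word on the representatives of $L_1,\dots,L_m$. A copy in the second set reads it on those of $L_{m+1},\dots,L_{2m}$.

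Performing the layers in order and then $(d_1\cdots d_{2M})^\omega$ is a run, so all traces of $\Seq$ occur. Consider now any run. Until a firing from a layer above $L_m$ occurs, the second set is in its initial states and refuses every $d_j$. By the time such a firing occurs, Lemma~\ref{lem:barrier} ensures that the representatives of $L_1,\dots,L_m$ have occurred once each, in order, and will not occur again. So the first set is correctly initialised before any $d_j$ occurs, and the $d_j$ in the run form a run of $\Ring(\Delta,M)$. The other firings are silent and bounded in number. By Lemma~\ref{lem:ring} the network is livelock-free and has the traces of $\Seq$, and Lemma~\ref{lem:seq} applies.
\end{proof}

\begin{example}
No condition can be omitted from Theorem~\ref{thm:lockstep} or Theorem~\ref{thm:livelock}. Let $\Sigma=\{a,b,d\}$. The minimal automaton for the prefixes of each expression below satisfies, in each list of five that contains a condition shown beside it, that condition and no other.
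\[
\begin{array}{ll@{\qquad}ll}
c^+(ab)^* & \cond{Twice},\ \cond{Forever} & c(a^+b^+d^+)^* & \cond{Repeat}\\
(cd+dc)(ab)^* & \cond{Second} & c(abd)^*(bd+ada+abab)\Sigma^* & \cond{Peek},\ \cond{Drop}\\
(ab)^*+b+cd & \cond{Early} & c(abd)^*(ba+adb+abad)\Sigma^* & \cond{Swap}
\end{array}
\]
\end{example}

\subsection{Undecidability}\label{sec:undecidable}

By Lemma~\ref{lem:obstruct} and Theorem~\ref{thm:livelock}, a set that violates \cond{Forever} is universal iff it is livelock-free universal. We now show that the remaining case is undecidable. We use three facts from group theory.
\begin{itemize}[noitemsep]
\item There is a finitely presented group whose word problem is $\Sigma^0_1$-complete (Novikov and Boone; see~\cite[Chapter~12]{Rotman1995}).
\item The commutator subgroup of $G=\mathbb{Z}_3*\mathbb{Z}_3$ is free of rank four~\cite[\S I.1.3]{Serre1980}, so $G$ contains free groups of every finite rank.
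\item A free group of finite rank at least two has $2^{\aleph_0}$ normal subgroups~\cite{Neumann1937}.
\end{itemize}

Let $X$ be the generating set of a presentation as in the first fact, and let $Y=X\cup X^{-1}$. Identify the free group $F$ on $X$ with a subgroup of $G$. We read the data values $0$ and $1$ as the two generators of $G$, and write $[u]\in G$ for the value of $u\in\{0,1\}^*$. Fix words $\code(y)$ with $[\code(y)]=y$ for $y\in Y$, and extend $\code$ to $Y^*$. A word over $Y$ also denotes its value in $F$.

A \emph{relator set} is a finite set $R\subseteq Y^*$ that is closed under formal inverses and contains all words $yy^{-1}$. Let $H_R$ be its normal closure in $F$. Then $w\in H_R$ iff the word $w$ can be turned into the empty word by inserting and deleting factors from $R$.

Our channels have two source ends $A$ and $B$, and hence eight actions. The four actions $A0,A1,B0,B1$ that use one end are called \emph{moves}. The four that use both ends are named $\aeq$, $\aneq$, $a$ and $b$. For a word $u$ of moves, $u_A$ and $u_B$ are the data words it feeds to the two ends. For $w\in Y^*$, let $A(w)$ and $B(w)$ be the words of moves that feed $\code(w)$ to $A$ and to $B$, respectively.

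\begin{definition}[Control graph]\label{def:graph}
Let $R$ be a relator set and $w\in Y^*$. Start with a vertex $o$ and attach:
\begin{itemize}[noitemsep]
\item the \emph{loops}, which are closed paths at $o$ labelled $A(y)B(y)$ for $y\in Y$, and $A(r)$ and $B(r)$ for $r\in R$;
\item the \emph{tail}, which is a path labelled $A(w)$ from $o$ to a vertex $o'$.
\end{itemize}
Complete each edge, with label $z$ say, to a closed path labelled $zzz$ by adding one vertex and two edges. Then, as long as two edges with the same label leave the same vertex, identify them and their targets. We also use the graph built without the tail, which has no vertex $o'$, and the graph built without the loops.
\end{definition}

\begin{lemma}\label{lem:graph}
A control graph is finite, deterministic and computable from $R$ and $w$. If a vertex enables a move $z$, then $zzz$ is a cycle at it. Let $u$ label a path from $o$.
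\begin{enumerate}[noitemsep]
\item If the path ends in $o$, then $[u_A],[u_B]\in F$ and $[u_A]H_R=[u_B]H_R$.
\item If it ends in $o'$, then $[u_A],[u_B]\in F$ and $[u_A]H_R=[u_B]wH_R$.
\end{enumerate}
In the graph without loops, $([u_A],[u_B])$ equals $(1,1)$ in the first case and $(w,1)$ in the second.
\end{lemma}
\begin{proof}
Each identification removes an edge and keeps every edge on a closed path labelled $zzz$. This gives the first two sentences. Let $J$ be the subgroup $\{(s,t)\in F\times F\mid sH_R=tH_R\}$ of $G\times G$, or the trivial subgroup if there are no loops. Give a word $u$ of moves the value $([u_A],[u_B])$. Every loop has its value in $J$, and $zzz$ has value $(1,1)$. So before the identifications we can label the vertices by right cosets of $J$, in such a way that $o$ has label $J$ and following an edge multiplies the label by the value of its move. Identified vertices have equal labels, so the labelling survives. The label of $o'$ is $J\cdot(w,1)$, and the remaining statements follow.
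\end{proof}

In the alternating group $\Alt$ let $\sigma_0=(1\,2)(3\,4)$, $\sigma_1=(1\,2\,3\,4\,5)$ and $\sigma_\eps=1$. They have orders $2$, $5$ and $1$, and $\sigma_0,\sigma_1$ generate $\Alt$.

\begin{definition}[The channels $P_{R,w}$, $E_R$ and $I_w$]\label{def:channel}
The channel $P_{R,w}$ has two phases. In the \emph{walking phase} its state is a triple $(v,\alpha,\beta)$, where $v$ is a vertex of the control graph and $\alpha,\beta\in\Alt$ are the \emph{registers} of $A$ and $B$. The initial state is $(o,1,1)$.
\begin{itemize}[noitemsep]
\item A move is accepted iff $v$ enables it, and then $v$ follows the edge. The move $Ad$ multiplies $\alpha$ on the right by $\sigma_d$, and $Bd$ does the same to $\beta$.
\item $\aeq$ is accepted iff $v=o$. It leads to mode \emph{free} if $\alpha=\beta$, and to mode \emph{empty} otherwise.
\item $\aneq$ is accepted iff $v=o'$. It leads to mode \emph{free} if $\alpha\neq\beta$, and to mode \emph{empty} otherwise.
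\item $a$ and $b$ are refused.
\end{itemize}
The second phase has the modes \emph{free}, \emph{empty} and \emph{full}. In mode \emph{free} every action is accepted and leaves the mode unchanged. The modes \emph{empty} and \emph{full} behave as $\Seq$ on $a$ and $b$, and accept all other actions without a change of mode. As an exception, when three consecutive actions in the second phase are $\aeq,\aneq,\aeq$, the channel \emph{resets} to its initial state.

The channel $E_R$ is defined in the same way from the graph without the tail, and $I_w$ from the graph without the loops.
\end{definition}

These channels are deterministic. They are also strongly connected: an accepted move $z$ is undone by $z^{29}$, and the second phase can always reset. The reset serves no other purpose.

The next lemma turns a derivation of $w\in H_R$ into an unsatisfiable system of tests on the registers.

\begin{lemma}[Building Lemma]\label{lem:build}
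If $w\in H_R$, then $\Seq$ is branching bisimilar to a network over $\{P_{R,w}\}$, and to a network over $\{E_R,I_w\}$.
\end{lemma}
\begin{proof}
Let $w=w_0,w_1,\dots,w_k=\eps$, with $k\geq1$, be a sequence of insertions and deletions of relators. Take copies $0,\dots,k$ of $P_{R,w}$. For the second network, let copy $0$ be $I_w$ and the others $E_R$. We attach ends to \emph{tracks} $0,\dots,k$. For $i\geq1$, copy $i$ has its end $A$ on track $i-1$ and its end $B$ on track $i$. Copy $0$ has its end $A$ on track $0$ and its end $B$ on no track. The firings are:
\begin{itemize}[noitemsep]
\item for $i<k$ and $d\in\{0,1\}$, a silent firing that feeds $d$ to both ends on track $i$;
\item a silent firing $\mathit{test}$, on which copy $0$ reads $\aneq$ and all other copies read $\aeq$;
\item two firings that show $a$ and $b$, on which every copy reads $a$ and $b$, respectively.
\end{itemize}

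We first show that $\mathit{test}$ can become enabled. For $v=y_1\cdots y_n$ put $AB(v)=A(y_1)B(y_1)\cdots A(y_n)B(y_n)$. If $w_{i-1}=vrv'$ and $w_i=vv'$, let $Z_i=AB(v)A(r)AB(v')$. If instead $r$ is inserted, use $B(r)$ in place of $A(r)$. Then $Z_i$ is a product of loops, and it feeds $\code(w_{i-1})$ to $A$ and $\code(w_i)$ to $B$. Start with the firings that put $\code(w_0)$ on track $0$. For $i=1,\dots,k$, insert the firings that put $\code(w_i)$ on track $i$, ordered relative to those of track $i-1$ as in $Z_i$. None is needed for track $k$. The resulting run leads copy $0$ to $o'$ and the others to $o$, so it enables $\mathit{test}$. Every track firing $c$ is undone by $c^{29}$. Hence $\mathit{test}$ can be reached silently from every reachable configuration of the walking phase.

Before $\mathit{test}$, the ends on track $i$ have equal registers, say $s_i$. Also $s_k=1$, and copy $0$ has registers $(s_0,1)$. If $\mathit{test}$ sent every copy to mode \emph{free}, we would have $1\neq s_0=s_1=\dots=s_k=1$. So at least one copy enters mode \emph{empty}. No copy reads both $\aeq$ and $\aneq$, so none ever resets. From then on, the copies that are not free are all in the same mode, and they allow $a$ and $b$ exactly as $\Seq$ does.

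Relate the configurations of the walking phase to the state \emph{empty} of $\Seq$, and each later configuration to that common mode. Silent firings preserve the related state, and visible firings are transitions of $\Seq$. The action enabled in $\Seq$ can always be performed after silent firings alone. This is a branching bisimulation.
\end{proof}

For the converse we must defeat every possible network. We will show that a run can set all registers at once, provided that the values asked for depend only on what each end has received. The tool is a case of Hall's lemma~\cite{Hall1936}, which we prove for completeness. A \emph{view} is a map $\gamma\colon\{1,\dots,n\}\to\{0,1,\eps\}$. It is \emph{rich} if it takes both values $0$ and $1$.

\begin{lemma}\label{lem:hall}
For every view $\gamma$ let $t_\gamma\in\Alt$, with $t_\gamma=1$ unless $\gamma$ is rich. There is a sequence $j_1,\dots,j_k$ in $\{1,\dots,n\}$ such that $\sigma_{\gamma(j_1)}\cdots\sigma_{\gamma(j_k)}=t_\gamma$ for all $\gamma$.
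\end{lemma}
\begin{proof}
The tuples $(\sigma_{\gamma(j)})_\gamma$ generate a submonoid $S$ of a finite power of $\Alt$, and so a subgroup. Fix a rich view $\gamma$, so that the $\gamma$-projection of $S$ is $\Alt$. For $\delta\neq\gamma$ let $S_\delta$ be the kernel of the $\delta$-projection. Its $\gamma$-projection is normal in $\Alt$, hence trivial or all of $\Alt$. If it were trivial, a homomorphism from a subgroup of $\Alt$ onto $\Alt$ would send $\sigma_{\delta(j)}$ to $\sigma_{\gamma(j)}$ for all $j$. Such a map is an automorphism and preserves orders, which forces $\delta=\gamma$. So each $S_\delta$ projects onto $\Alt$.

If two normal subgroups $T,T'$ of $S$ project onto $\Alt$, so does their commutator subgroup $[T,T']\subseteq T\cap T'$, because $\Alt$ is perfect. Hence $\bigcap_{\delta\neq\gamma}S_\delta$ projects onto $\Alt$. Thus $S$ has an element that is $t_\gamma$ at $\gamma$ and $1$ elsewhere. Multiply these elements over all rich views.
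\end{proof}

\begin{definition}[Colouring]
A \emph{colouring} is a function $\chi\colon G\to\Alt$ with value $1$ on all elements of finite order. A channel from Definition~\ref{def:channel} \emph{respects} $\chi$ if $\chi([u_A])=\chi([u_B])$ whenever $u$ labels a path from $o$ to $o$, and $\chi([u_A])\neq\chi([u_B])$ whenever $u$ labels a path from $o$ to $o'$.
\end{definition}

\begin{lemma}[Escape Lemma]\label{lem:escape}
Let $C$ be a network over channels from Definition~\ref{def:channel} that all respect one colouring $\chi$. If some infinite run of $C$ shows $a$ infinitely often, then some infinite run shows a word ending in $a^\omega$. In particular, $C$ does not have the traces of $\Seq$.
\end{lemma}
\begin{proof}
Let $c_1c_2\cdots$ be the given run. Say that a copy is \emph{committed at time $n$} if it reads $\aeq$ or $\aneq$ in $c_1\cdots c_n$. An uncommitted copy has read only moves. We construct for each $n$ a run $U_n$ after which:
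\begin{itemize}[noitemsep]
\item every copy committed at time $n$ is in mode \emph{free};
\item every other copy is in state $(v,1,1)$, where $v$ is its vertex after $c_1\cdots c_n$.
\end{itemize}
Each $U_n$ will be a concatenation of blocks $c^m$ with $m\geq2$. In such a word no copy reads the factor $\aeq,\aneq,\aeq$. So a copy that is free stays free and refuses nothing, and only the uncommitted copies need attention.

Let $U_0$ be empty, and suppose that $U_n$ has been built. For $j\leq n$ define the \emph{detour}
\[ D^n_j=c_n^{20}\,c_{n-1}^{20}\cdots c_j^{20}\;\;c_j^{21}\;\;c_j^{10}\,c_{j+1}^{10}\cdots c_n^{10}. \]
Take an uncommitted copy, and let $v_i$ be its vertex after $c_1\cdots c_i$. Modulo $3$ the exponents $20,21,10$ are $-1,0,1$. By Lemma~\ref{lem:graph}, $c_i^{20}$ leads from $v_i$ to $v_{i-1}$, $c_j^{21}$ leads from $v_{j-1}$ to itself, and $c_i^{10}$ leads from $v_{i-1}$ to $v_i$. So the copy accepts the detour and returns to $v_n$. Modulo $10$ the exponents are $0,1,0$. So the detour acts on the registers as a single $c_j$ would.

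Each end of an uncommitted copy has a view $\gamma$, where $\gamma(j)$ is the value it receives in $c_j$, or $\eps$ if there is none. For every view put $t_\gamma=\chi([\gamma(1)\cdots\gamma(n)])$. If $\gamma$ is not rich, the argument of $\chi$ has finite order, so $t_\gamma=1$. Take $j_1,\dots,j_k$ from Lemma~\ref{lem:hall} and let
\[ U_{n+1}=U_n\;\,D^n_{j_1}\cdots D^n_{j_k}\;\,c_{n+1}^{10}\;\,\bigl(D^{n+1}_{j_1}\cdots D^{n+1}_{j_k}\bigr)^{29}. \]
Consider a copy that is uncommitted at time $n$ and reads $u$ in $c_1\cdots c_n$. After the first group of detours it is in state $(v_n,\chi([u_A]),\chi([u_B]))$. It accepts $c_{n+1}$, because it does so in the given run and acceptance depends only on the vertex. If it reads $\aeq$ or $\aneq$ on $c_{n+1}$, it becomes free, because its channel respects $\chi$. Otherwise it reads a move or nothing, and $c_{n+1}^{10}$ takes it to $v_{n+1}$ with the same registers. The last group of detours then turns each register $t_\gamma$ into $t_\gamma^{30}=1$. This completes the induction.

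There are finitely many copies, so we can choose $n$ such that no copy becomes committed after time $n$ and $c_{n+1}$ shows $a$. After $U_n$, each uncommitted copy reads on $c_{n+1}$ either nothing or an enabled move, which can be repeated for ever. Hence $U_n\,c_{n+1}^\omega$ is a run, as required. For the last assertion, a network with the traces of $\Seq$ has a reachable cycle that shows $a$, and no trace containing $aa$.
\end{proof}

\begin{theorem}[Undecidability of universality]\label{thm:undecidable}
It is $\Sigma^0_1$-complete to decide whether a single channel is universal, even if the channel is deterministic and strongly connected and has two ends with data $\{0,1\}$. The problem remains undecidable if trace equivalence is replaced by any equivalence between it and branching bisimilarity, or by equality of infinite traces.
\end{theorem}
\begin{proof}
Fix a relator set $R$ for which membership in $H_R$ is $\Sigma^0_1$-complete. Given $w$, compute $P_{R,w}$. If $w\in H_R$, Lemmas~\ref{lem:build} and~\ref{lem:seq} show that this channel is universal up to branching bisimilarity, and hence for all the equivalences in the statement.

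Suppose $w\notin H_R$. The graph on $F/H_R$ that joins each $sH_R$ to $swH_R$ has no loop and has degree at most two. It can therefore be properly coloured with three elements of $\Alt$, in such a way that $H_R$ has colour $1$. Let $\chi(s)$ be the colour of $sH_R$ for $s\in F$, and let $\chi(s)=1$ for $s\notin F$. As $F$ is torsion-free, $\chi$ is a colouring, and $P_{R,w}$ respects it by Lemma~\ref{lem:graph}. By Lemma~\ref{lem:escape}, no network over this channel has the finite traces of $\Seq$, or its infinite traces.

Universality is in $\Sigma^0_1$ by Lemma~\ref{lem:seq}: enumerate the networks and compare their traces with those of $\Seq$.
\end{proof}

Theorems~\ref{thm:lockstep} and~\ref{thm:livelock} also have no analogue with countably many conditions, even non-effective ones.

\begin{corollary}
Suppose that a family of conditions on channels has the property that an arbitrary set of channels is universal iff it violates each of them. Then the family has at least $2^{\aleph_0}$ members.
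\end{corollary}
\begin{proof}
For a normal subgroup $H$ of $F$, let $\Gamma_H$ consist of all $E_R$ with $H_R\subseteq H$ and all $I_w$ with $w\notin H$. By Lemma~\ref{lem:graph}, these channels respect the colouring that is $\sigma_0$ on $F\setminus H$ and $1$ elsewhere. By Lemma~\ref{lem:escape}, $\Gamma_H$ is not universal, so all its members satisfy some one condition of the family. If $w\in H'\setminus H$, then $\Gamma_H\cup\Gamma_{H'}$ contains $I_w$ and some $E_R$ with $w\in R$, and is universal by Lemma~\ref{lem:build}. Distinct normal subgroups therefore need distinct conditions.
\end{proof}

\subsection{Consequences for Dynamic Logic}

Fix five visible actions, named $0$, $1$, $\#$, $a$ and $b$, and let $\Omega$ be their set. We use propositional dynamic logic (PDL)~\cite{Harel2000} over $\Omega$. Unlike those of \relo, its modalities do not name a circuit. They describe what is seen at the ports, so that a formula can be asserted of all circuits over a given set of channels.

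\begin{definition}[Dynamic logic of $\Gamma$]
Formulae are given by $\varphi::=\top\mid\neg\varphi\mid\varphi\land\varphi\mid\langle\pi\rangle\varphi$, where $\pi$ is a regular expression over $\Omega$. As usual, $[\pi]\varphi$ stands for $\neg\langle\pi\rangle\neg\varphi$ and $\bot$ for $\neg\top$. In a network, an action $x$ relates two configurations if a sequence of silent firings followed by one firing that shows $x$ leads from the first to the second. A formula is \emph{valid over} $\Gamma$ if it holds in the initial configuration of every network over $\Gamma$ whose visible actions are in $\Omega$.
\end{definition}

By Lemma~\ref{lem:seq} and the finite model property of PDL, the formulae valid over the FIFO are exactly those valid in PDL. They form a decidable set and are derivable from the usual axioms~\cite{Harel2000}. This depends on the choice of channel.

\begin{theorem}[Non-axiomatizability]\label{thm:logic}
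There is a deterministic two-ended channel with data $\{0,1\}$ over which validity is $\Pi^0_1$-complete. No recursive proof system is sound and complete for its circuits.
\end{theorem}
\begin{proof}
Take $E_R$, with $R$ as in Theorem~\ref{thm:undecidable}. Validity is in $\Pi^0_1$, since networks can be enumerated and model checked. Let $\kappa$ be a regular expression for the words $d_1\cdots d_n\in\{0,1\}^*$ with $\sigma_{d_1}\cdots\sigma_{d_n}\neq1$, and put
\[ \varphi_w\;=\;\langle\code(w)\,\#\rangle\,[(ab)^*]\,\langle ab\rangle\top\;\land\;[\kappa\,\#\,\Omega^*aa]\bot . \]
It suffices to show that some network over $\{E_R\}$ satisfies $\varphi_w$ iff $w\in H_R$.

Let $w\in H_R$. Take the second network of Lemma~\ref{lem:build} and remove copy $0$. Let the firings of track $0$ show their data, and let $\mathit{test}$ show $\#$. The run constructed in that lemma witnesses the first conjunct. After a trace in $\kappa$ we have $s_0\neq1=s_k$, so $\mathit{test}$ sends some copy to mode \emph{empty}. This copy excludes $aa$ for ever, which gives the second conjunct.

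Let $w\notin H_R$, and suppose that a network $C$ over $\{E_R\}$ satisfies $\varphi_w$. Form $C'$ by adding a copy of $I_w$ that reads $A0,A1,\aneq,a,b$ on the firings that show $0,1,\#,a,b$, respectively. By the first conjunct, $C$ has an infinite run that shows $\code(w)\,\#\,(ab)^\omega$, and the new copy accepts it. Any trace of $C'$ that contains $a$ begins with $u\#$ for some $u\in\{0,1\}^*$. If $u$ matches $\kappa$, the second conjunct excludes $aa$. If it does not, the new copy enters mode \emph{empty} and never resets, so it excludes $aa$. However, $E_R$ and $I_w$ both respect the colouring that is $\sigma_0$ on $F\setminus H_R$ and $1$ elsewhere. This contradicts Lemma~\ref{lem:escape}.
\end{proof}

\section{Conclusions and Further Work}\label{sec:conclusions}

This work studied which finite-state channels can replace the FIFO among the canonical Reo connectors. Up to trace equivalence, five conditions settle the question for lock-step circuits, and five settle it for livelock-free circuits. With unrestricted silent steps it is undecidable. For deterministic channels this needs both livelock and a fixed initial state, since removing either restores a finite criterion. The same construction shows that changing one primitive can make the dynamic logic of visible actions non-axiomatizable.

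The networks of Theorems~\ref{thm:free} and~\ref{thm:livelock} stop a deviating run by deadlocking it, which trace equivalence does not observe. We do not know whether livelock-free universality is decidable for equivalences that preserve deadlock, such as branching bisimilarity. Infinite data domains and context-dependent channels are also left for further work.

\end{document}
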